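# A sharp threshold for certifying the global optimum in penalized hazards regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Folded-concave penalized regression is NP-hard in the worst case, yet on data from a sparse Cox model its solution can be found by convex programming. We ask whether the solution can also be *proved* optimal from the data, and show that the answer changes at the penalty level $\lambda=n^{-1/4}$. Above this level, a polynomial-time test certifies global optimality and the second level of the sum-of-squares hierarchy is exact. Below it, with polynomially many Gaussian noise covariates, the hierarchy gives only the trivial lower bound up to polynomial order, although the optimal value diverges and two convex programs still find the optimum. At the usual level $\lambda\asymp\sqrt{\log p/n}$, the failure persists to order nearly $n^{1/3}$, and branch-and-bound with relaxations of that order needs $\exp(cn\log n)$ nodes. These bounds use no complexity conjecture. They follow from a new lower bound for certifying that a Gaussian matrix has no sparse kernel vector, valid down to the square-root sparsity threshold.

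**Keywords**: Cox's model, global optimality, nonconvexity, optimality certificate, sparse eigenvalue, sum of squares.

## 1 Introduction

Survival studies often record far more covariates than patients. A standard way to select among them is to minimize
$$F(\beta)=\mathcal L(\beta)+\mathcal P(\beta),\qquad \mathcal P(\beta)=\sum_{j=1}^p p_\lambda(|\beta_j|),\tag{1}$$
where $\mathcal L$ is Cox's negative log partial likelihood and $p_\lambda$ is a folded-concave penalty such as SCAD or MCP.

Problems of this form are strongly NP-hard for broad classes of losses (Chen et al., 2017), while local algorithms solve them well in practice. Fan, Gong and Sun (2021) explain this through the statistical model. Under a sparse eigenvalue condition, the objective is convex on a sparse neighborhood of the truth, and a Lasso burn-in reaches that neighborhood.

Such a guarantee holds with high probability *if the model is true*. An exact solver must prove, for the dataset in hand, that no other vector does better. Practitioners report that this proof can take much longer than finding the solution (Bertsimas, King and Mazumder, 2016). Does statistical structure remove this part of the difficulty too?

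We answer this for the sum-of-squares hierarchy, even when it is allowed to treat the partial likelihood exactly. Consider a fixed signal, independent Gaussian noise covariates, $p$ a sufficiently large power of $n$, and $\lambda=n^{-\alpha}$ with $0<\alpha<1/2$.

1. For every such $\alpha$, the oracle estimator is the unique global minimizer and two convex programs find it. The optimal value is of order $\log n$.
2. If $\alpha<1/4$, the second level of the hierarchy is exact, and optimality can be certified in polynomial time.
3. If $\alpha>1/4$, every level up to $n^{(4\alpha-1)/3-\varepsilon}$ gives a lower bound that tends to zero.

At the penalty level recommended by statistical theory, the model therefore makes the search easy and leaves certification hard.

Section 2 describes the model and the certificates. Section 3 gives the lower bound for sparse eigenvalues on which the paper rests. Section 4 states the results for (1), and Section 5 discusses their limits. All proofs are in the appendix.

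**Related Work**: Oracle properties for Cox's model were obtained by Bradic, Fan and Jiang (2011) and Huang et al. (2013). The two-stage scheme builds on Fan et al. (2018). Zhang and Zhang (2012) identify local and global solutions in linear models, and our Theorem 2 is a supporting result of that kind. Exact solvers and relaxations for sparse regression include those of Liu, Yao and Li (2016), Atamtürk and Gómez (2019), and Hazimeh, Mazumder and Saab (2022).

Certifying restricted isometry beyond sparsity $\sqrt n$ is hard under a planted clique hypothesis (Wang, Berthet and Plan, 2016) or the low-degree conjecture (Ding et al., 2021). Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) connected sparse near-kernel vectors to regression. They prove lower bounds for low-degree polynomials, statistical queries and a basic semidefinite program. The sum-of-squares bounds of Ma and Wigderson (2015) and Potechin and Rajendran (2020) concern *large* sparse eigenvalues, whereas (1) requires small ones. Diakonikolas et al. (2024) treat non-Gaussian components at degree below $\sqrt{\log n}$. We know of no published polynomial-degree bound for sparse kernel vectors at the square-root threshold.

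Our proof starts from pseudo-calibration (Barak et al., 2019). From Ghosh et al. (2020) we take the ideas of discarding large terms by means of the constraints and of enforcing the constraints by a final projection. The positivity argument is different: it uses a harmonic decomposition and Cauchy's estimate in place of graph matrices.

**Notation**: Constants $c,C>0$ do not depend on $n,p,\lambda$ and may change between lines. "With high probability" means with probability tending to one, and $n$ is always sufficiently large. An unmarked norm is Euclidean, $L^2$, or the corresponding operator norm. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$.

## 2 Methodology

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(T,T^c)$ and $\delta=1\{T\le T^c\}$ for a failure time $T$ and a censoring time $T^c$. Let $\mathbf X$ be the $n\times p$ design with $p\ge n$, let $\mathcal R_i=\{j:Z_j\ge Z_i\}$, and let $n_e=\sum_i\delta_i$. Then $\mathcal L(\beta)=\ell(\mathbf X\beta)$, where
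$$\ell(\eta)=\frac1n\sum_{i:\delta_i=1}\log\sum_{j\in\mathcal R_i}e^{\eta_j-\eta_i}\ \ge 0 .$$

**Condition 1.** For a set $S$ of fixed size $s\ge1$, the law of $(X_S,T,T^c)$ is fixed and $X_S$ is bounded. Given $X_S$, the times $T$ and $T^c$ are independent, and $T$ has hazard $\lambda_0(t)\exp(X_S^\top\beta^*_S)$, with all entries of $\beta_S^*$ nonzero. The other covariates are i.i.d. $N(0,1)$ and independent of $(X_S,T,T^c)$. For some $t_0$, both $\mathbb P(Z<t_0,\delta=1)$ and $\mathbb P(Z\ge t_0)$ are positive, and $\operatorname{Cov}(X_S\mid Z\ge t_0)$ is nonsingular.

**Condition 2.** The function $p_\lambda$ is nondecreasing, $p_\lambda(0)=0$, and $p_\lambda(t)\ge\lambda\min(t,\lambda)/2$. For a fixed $a\ge1$, it equals a constant $p_\infty\le a\lambda^2$ on $[a\lambda,\infty)$.

Condition 1 describes a deliberately benign model. Condition 2 covers SCAD, MCP and the best-subset penalty $\lambda^21\{t\neq0\}$.

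Failure times are almost surely untied. Taking $\eta_i=-h\cdot\operatorname{rank}(Z_i)$ with $h>0$ and summing a geometric series gives
$$\ell(\eta)\le (n_e/n)\log(1+1/h).\tag{2}$$
Thus $\inf\ell=0$. Also $F(0)\le\log n$, so every minimizer satisfies $\mathcal P\le\log n$.

A function on $\mathcal B\subseteq\mathbb R^p$ has *order at most $D$* if it is a sum of arbitrary real functions, each depending on at most $D$ coordinates.

**Definition 1.** An *order-$D$ pseudo-expectation* on $\mathcal B$ is a linear functional $\tilde{\mathbb E}$ on functions of order at most $2D$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f$ of order at most $D$. For $g$ of order one, it *satisfies $g=0$* if $\tilde{\mathbb E}[gf]=0$ for all $f$ of order at most $2D-1$. It *satisfies $g\ge0$* if $\tilde{\mathbb E}[gf^2]\ge0$ for all $f$ of order at most $D-1$.

**Definition 2.** The *order-$D$ bound* $v_D(\mathcal B)$ is the infimum of $\ell(\eta)+\tilde{\mathbb E}\mathcal P$ over all $\eta\in\mathbb R^n$ and all order-$D$ pseudo-expectations on $\mathcal B$ satisfying $\mathbf X\beta=\eta$ and $\mathcal P\le\log n$. We write $v_D=v_D(\mathbb R^p)$.

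Point masses are pseudo-expectations, so $0\le v_1\le v_2\le\dots\le\inf F$.

This strengthens the hierarchy of Lasserre (2001) in two ways. It admits every auxiliary variable that is a function of one coordinate, including the indicators used in mixed-integer formulations. It also fixes the linear predictor $\eta$ at no cost, so the loss is never approximated. The dual certificates for $F>v$ are identities, one for each $\eta$, of the form
$$-1=\sigma_0(\beta)+\sigma_1(\beta)\{v-\ell(\eta)-\mathcal P(\beta)\}+g(\beta)^\top(\mathbf X\beta-\eta).\tag{3}$$
Here $\sigma_0$ and $\sigma_1$ are sums of squares of functions of orders $D$ and $D-1$, and $g$ has order $2D-1$.

## 3 Certifying Sparse Eigenvalues

The Hessian of the loss is $\mathbf X^\top\nabla^2\ell\,\mathbf X$. Any proof that its lower $k$-sparse eigenvalue is positive must therefore exclude $k$-sparse vectors from the kernel of $\mathbf X$. A Gaussian matrix has no such vector when $k\le n$. The next theorem shows that low-order proofs cannot establish this once $k$ exceeds $\sqrt n$ by a power of $n$.

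**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is an integer $A=O(1/\varepsilon)$ with the following property. Let $\mathbf G$ have $n$ rows, at least $n^A$ columns and i.i.d. $N(0,1)$ entries. Let $k\le n$ and $D$ be integers with*
$$1\le D\le n^{-\varepsilon}(k^2/n)^{1/3},$$
*and fix $w\in\mathbb R^n$ with $\|w\|\le k$. With high probability, uniformly in these choices, the following holds for every $w'$ in a neighborhood of $w$, which may depend on $\mathbf G$. There is an order-$D$ pseudo-expectation on the set of binary vectors $z$ with exactly $k$ ones that satisfies $\mathbf Gz=w'$.*

The threshold $\sqrt n$ is sharp in the exponent. For $k\le c\sqrt{n/\log p}$, the entries of the Gram matrix already exclude a $k$-sparse kernel vector.

Fan, Gong and Sun (2021, Theorem 1) verify their eigenvalue condition at sparsity $k$ when $n\gtrsim k^2\log p$. Taking $w=0$ above shows that, for Gaussian covariates, this quadratic dependence cannot be improved by a power of $k$ if the condition is to be certified by a low-order proof.

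## 4 Theoretical Results

Conditions 1 and 2 are assumed throughout this section.

### 4.1 Statistical Properties

Let $\hat\beta$ be the oracle estimator, which minimizes $\mathcal L$ over vectors supported on $S$.

**Theorem 2 (The optimum is easy to find).** *There is a constant $C_0$ such that, if $\lambda\ge C_0\sqrt{\log p/n}$ and $\lambda\to0$, then with high probability $\hat\beta$ is the unique minimizer of $F$ on $\mathbb R^p$, and*
$$\min F=(n_e/n)\log n+O(1)\asymp\log n.$$
*Moreover, $\hat\beta$ is obtained by solving the Lasso at level $\lambda$ and refitting, without penalty, the coordinates larger than $\sqrt\lambda$ in absolute value.*

### 4.2 Computational Theory

**Theorem 3 (Threshold for certification).**

*(a) There is a constant $C_1$ such that, if*
$$\frac{C_1\log n\log p}{\sqrt n}\le\lambda^2\le\frac1{C_1\log n\log p},$$
*then $v_2=\min F=F(\hat\beta)$ with high probability. There is also a test, using polynomially many arithmetic operations, that accepts $\hat\beta$ with high probability and never accepts a vector that is not a global minimizer, on any dataset.*

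*(b) For every $\varepsilon\in(0,1)$ there is $A=O(1/\varepsilon)$ such that, if $p\ge n^A$, $\lambda\ge n^{-1/2}$ and*
$$1\le D\le n^{-\varepsilon}(n\lambda^4)^{-1/3},\tag{4}$$
*then $v_D\le an^{-\varepsilon}$ with high probability. On the same event, identities (3) cannot certify any bound $v>an^{-\varepsilon}$.*

For polynomially large $p$ and $\lambda\asymp\sqrt{\log p/n}$, Theorems 2 and 3(b) say that the optimum is of order $\log n$, while the bound of order $n^{1/3-2\varepsilon}$ tends to zero.

**Remark 1.** The proof of (b) uses only the Gaussian columns and $\inf\ell=0$. It therefore holds for any signal and any censoring mechanism. It also holds for penalized least squares and logistic regression.

Solvers often assume a bound on the coefficients. This leaves a diverging gap.

**Proposition 1.** *Under the assumptions of Theorems 2 and 3(b), with high probability*
$$v_D([-1,1]^p)\le(1-\varepsilon/2)\min F+O(1).$$

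Solvers also branch. A *certifying tree of order $D$* is a finite binary tree with root $\mathbb R^p$. Each internal node is split into two nonempty parts by a question "is $\beta_j\in J$?", for an arbitrary $j$ and $J\subset\mathbb R$. Each leaf $\mathcal B$ must satisfy $v_D(\mathcal B)\ge\min F-1$.

**Theorem 4 (Branching).** *Under the assumptions of Theorems 2 and 3(b), with a larger $A=O(1/\varepsilon)$, with high probability every certifying tree of order $D$ has at least $p^{\,c\log n/\lambda^2}$ leaves.*

A vector with $\mathcal P\le\log n$ has at most $2\log n/\lambda^2$ coordinates exceeding $\lambda$. Up to the constant in the exponent, the tree is thus as large as the list of all candidate sets of large coordinates. At $\lambda\asymp\sqrt{\log p/n}$ its size is at least $\exp(cn\log n)$.

## 5 Discussion

Oracle theory asks that the nonzero coefficients exceed a multiple of $\lambda$. Raising $\lambda$ from $n^{-1/2}$ to $n^{-1/4}$, as certification requires here, squares the sample size at which this condition is met, up to logarithms.

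The results have three limits. They concern sum-of-squares proofs and coordinate branching, not all algorithms. The lower bounds need Gaussian noise covariates and a large polynomial $p$. Finally, although the threshold $n^{-1/4}$ is sharp in the exponent, we do not determine the order needed below it. The results of Ding et al. (2021) suggest that the exponent $1/3$ in Theorem 1 could be raised to $1$.

# Appendix

To prove Theorem 1, we select one column from each of $k$ blocks and imitate the law of $k$ Gaussian vectors conditioned on their sum. Modulo the constraint on the sum, every test function has a "harmonic" representative, which is the analogue of a translation-invariant function. On these representatives the pseudo-moment matrix is close to the identity.

In Appendices A and B, constants may depend on $\varepsilon$. Let $\tau$ be the smallest even integer with $\tau\ge16/\varepsilon$, and put
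$$A=8\tau+5,\qquad d=\tau D,\qquad R=\tau^2d,\qquad q=5\tau^2D,\qquad\Theta=q^{3/2}\sqrt n\log n.$$
The assumptions of Theorem 1 give
$$\Theta\le n^{-\varepsilon}k,\qquad 4d<k,\qquad q=O(n^{1/3}).\tag{5}$$
For $x_1,\dots,x_k\in\mathbb R^n$ and $E\subseteq[k]$, write $\Phi_E=\sum_{c\in E}x_c$ and $\Phi=\Phi_{[k]}$.

## A Technical Lemmas

Take $k$ disjoint blocks of $m=n^{8\tau+4}$ columns of $\mathbf G$. Let $\Omega_c$ consist of the columns of block $c$, each shifted by $-w'/k$. Selecting one column from each block gives $\mathbf Gz-w'=\Phi$. Write $\gamma=N(0,I_n)$.

**Lemma 1.** *With high probability, for all $w'$ near $w$, there are probability measures $\mu_c$ on $\Omega_c$ such that:*

1. *$\mu_c$ agrees with $\gamma$ on polynomials of degree at most $2\tau$;*
2. *every point of $\Omega_c$ has mass greater than $n^{-10\tau}$;*
3. *$\big|\|\Phi_E\|^2-n|E|\big|<\Theta$ whenever $|E|\le q$ and $x_c\in\Omega_c$ for $c\in E$.*

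*Proof.* First let $w'=w$ and $\bar w=w/k$. In one block, with columns $g_j$, put
$$y_j=g_j-\bar w,\qquad \omega_j=\exp(\bar w^\top g_j-\|\bar w\|^2/2).$$
Then $\mathbb E[\omega_jf(y_j)]=\mathbb E_\gamma f$. Let $\varphi$ list the $O(n^{2\tau})$ orthonormal Hermite polynomials of degree at most $2\tau$, starting with the constant. Set $\Gamma=m^{-1}\sum_j\omega_j\varphi(y_j)\varphi(y_j)^\top$.

We have $\mathbb E\Gamma=I$. Each entry has variance $O(1/m)$, by Hölder's inequality and $\|\bar w\|\le1$. Markov's inequality for the squared Frobenius norm gives $\|\Gamma-I\|\le n^{-2\tau-1}$ in all blocks, with probability $1-O(1/n)$.

With high probability, every column also satisfies $\omega_j\ge1/n$ and $\|y_j\|\le2\sqrt n$, so that $\|\varphi(y_j)\|=O(n^{2\tau})$. Give $y_j$ the mass
$$\frac{\omega_j}m\,\varphi(y_j)^\top\Gamma^{-1}e_1=\frac{\omega_j}m\{1+O(1/n)\}.$$
These masses integrate $\varphi$ exactly to the first basis vector $e_1$. This proves 1 and 2.

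There are $\exp(O(q\log n))$ selections in 3. For each, $\Phi_E=\sqrt{|E|}\,g-|E|\bar w$ with $g\sim\gamma$. Chi-square tails and a union bound give $|\|g\|^2-n|=O(\sqrt{nq\log n})$ for all of them. Hence the deviation in 3 is $O(q^{3/2}\sqrt{n\log n})=o(\Theta)$.

Finally, the construction is continuous in $\bar w$. Invertibility of $\Gamma$ and the strict inequalities therefore persist near $w$. ∎

The rest of the argument is deterministic. We work in $L^2(\mu)$, where $\mu=\bigotimes_c\mu_c$.

**Weights.** By Lemma 1, the polynomials of degree at most $\tau$ have the same inner products under $\mu_c$ as under $\gamma$. Thus
$$L^2(\mu_c)=H^0\oplus\dots\oplus H^\tau\oplus H^\perp,$$
where $H^r$ is spanned by the Hermite polynomials of degree $r$. Give $H^r$ *weight* $r$, and give $H^\perp$ weight $\tau$. Weights add over blocks. Let $V_e$ be the span of the functions of weight at most $e$.

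Then $V_eV_{e'}\subseteq V_{e+e'}$, and a function of $D$ blocks lies in $V_d$. Splitting off the constants in each block writes $f\in V_e$ as a sum of at most $(k+1)^e\le n^{2e}$ orthogonal functions, each depending on at most $e$ blocks. Together with Lemma 1(2), this gives
$$\|f\|_\infty\le n^{6\tau e}\|f\|\qquad(f\in V_e).\tag{6}$$

**Lowering operators.** Let $\partial_{c,i}$ act on block $c$ as the $i$th partial derivative on $H^0\oplus\dots\oplus H^\tau$, and as zero on $H^\perp$. These operators commute and lower weight by one. On $H^r$ with $r<\tau$, the adjoint is $\partial_{c,i}^*=x_{c,i}-\partial_{c,i}$. On weight $\tau$ the adjoint vanishes. If $Q_c$ projects onto weight $\tau$ in block $c$, it follows that
$$\sum_i\partial_{c,i}^*\partial_{c,i}\preceq\tau I,\qquad[\partial_{c,i},\partial_{c,j}^*]=1_{\{i=j\}}(I-Q_c)-Q_c\partial_{c,j}^*\partial_{c,i}Q_c.\tag{7}$$

Set $L_i=\sum_c\partial_{c,i}$. The operator $\Phi_i-L_i^*$ does not increase weight. Call $h$ *harmonic* if $L_ih=0$ for every $i$. Each weight component of a harmonic function is harmonic.

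**Lemma 2 (Harmonic decomposition).** *Let $e\le2d$. Every $f\in V_e$ can be written as*
$$f=\pi f+\Phi\cdot g,$$
*where $\pi f\in V_e$ is harmonic, $g\in V_{e-1}^n$ and $\|g\|\le n^{2e}\|f\|$. No nonzero harmonic function has the form $\Phi\cdot g$ with $g\in V_{2d-1}^n$. Hence $\pi$ is a well-defined linear map on $V_{2d}$.*

*Proof.* Call a field $g=(g_1,\dots,g_n)$ *closed* if $L_ig_j=L_jg_i$ for all $i,j$. For a closed field of weight at most $2d$, the classical Weitzenböck computation gives
$$\begin{aligned}\|L^*\!\cdot g\|^2&=\sum_{i,j}\langle L_jg_i,L_ig_j\rangle+\sum_{i,j}\langle g_i,[L_i,L_j^*]g_j\rangle\\&\ge k\|g\|^2-(\tau+1)\sum_c\|Q_cg\|^2\ \ge\ (k-4d)\|g\|^2\ \ge\ \|g\|^2.\end{aligned}\tag{8}$$
Here the first sum is nonnegative by closedness. The second is bounded using (7) and Cauchy–Schwarz, and at most $2d/\tau$ blocks have weight $\tau$.

Among fields of a given weight, the orthogonal complement of the closed ones consists of the fields $(\sum_jL_j^*\alpha_{ij})_i$, with $\alpha$ antisymmetric and of weight one less. The map $g\mapsto L^*\cdot g$ vanishes on this complement.

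Consequently, the top weight component of $f$ equals $h+L^*\cdot g$, where $h$ is its orthogonal projection onto the harmonic functions and $g$ is closed. By (8), $\|g\|\le\|f\|$. The function $f-h-\Phi\cdot g$ has lower weight. Its norm is at most $(1+2n^{3/2})\|f\|$, because $\|\Phi\|\le2n^{3/2}$ pointwise. Iterating proves existence and the norm bound.

Now suppose that $h=\Phi\cdot g\ne0$ is harmonic, and choose $g$ with the smallest possible top weight. For antisymmetric $\alpha$, subtracting $(\sum_j\Phi_j\alpha_{ij})_i$ from $g$ does not change $\Phi\cdot g$. We may therefore assume that the top component $g^{\rm top}$ is closed. It is nonzero by minimality.

By (8), the top component of $h$ is $L^*\cdot g^{\rm top}\ne0$. This function is both harmonic and orthogonal to all harmonic functions, a contradiction. ∎

**A formal Gaussian average.** For a power series $u$ in $\theta\in\mathbb R^n$, define a formal series in $\kappa$ by
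$$\mathbb G[u]=(e^{-\kappa\Delta/2}u)(0),$$
where $\Delta$ is the Laplacian in $\theta$. Its $\kappa^t$ coefficient involves only the terms of degree $2t$ in $u$. For a vector-valued series $\phi$, a polynomial $u$ and an integer $j\ge0$, with $\kappa'=\kappa/(1-j\kappa)$, we have
$$\mathbb G[\theta\cdot\phi]=-\kappa\,\mathbb G[\operatorname{div}\phi],\tag{9}$$
$$\mathbb G\big[e^{\theta\cdot y-j\|\theta\|^2/2}u\big]=(1-j\kappa)^{-n/2}e^{-\kappa'\|y\|^2/2}\,(e^{-\kappa'\Delta/2}u)(-\kappa'y).\tag{10}$$
For $\kappa<0$ these are integration by parts and completion of the square under $N(0,-\kappa I)$. Comparing expansions at zero gives the formal identities.

Write $K_E=\mathbb G[e^{\theta\cdot\Phi_E-|E|\|\theta\|^2/2}]$. For a series $Y$, let $[Y]_t$ be $k^{-t}$ times its $\kappa^t$ coefficient. If $Y$ is analytic on the disc $|\kappa|\le1/\Theta$, then Cauchy's estimate and (5) give
$$|[Y]_t|\le n^{-\varepsilon t}\sup_{|\kappa|\le1/\Theta}|Y(\kappa)|.\tag{11}$$
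Our preliminary functional is
$$\Lambda(f)=\sum_{t=0}^R\big[\mathbb E_\mu(fK_{[k]})\big]_t .$$
We analyze it through the self-adjoint one-block operators
$$N_c(\theta)=e^{-\|\theta\|^2/2}\,e^{-\theta\cdot\partial_c^*}\,e^{\theta\cdot x_c}\,e^{-\theta\cdot\partial_c}.$$

**Lemma 3.** *Let $P_c$ project onto weights greater than $\tau/2$ in block $c$. Then*
$$W_c=N_c-(I-P_c)-P_cN_cP_c$$
*has no terms of degree at most $\tau/2$ in $\theta$.*

*Proof.* We have $W_c=(N_c-I)-P_c(N_c-I)P_c$. By self-adjointness, it suffices to examine $\langle f,(N_c-I)g\rangle$ when $g$ is a polynomial of degree at most $\tau/2$.

If $f$ is a polynomial of degree at most $\tau$, then
$$\langle f,N_cg\rangle=\mathbb E_{\mu_c}\big[f(x-\theta)g(x-\theta)e^{\theta\cdot x-\|\theta\|^2/2}\big].$$
Up to degree $\tau/2$ in $\theta$, the integrand has degree at most $2\tau$ in $x$. We may thus replace $\mu_c$ by $\gamma$, which gives $\langle f,g\rangle$.

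If $f\in H^\perp$, the same formula holds with $f(x)$ in place of $f(x-\theta)$. The relevant coefficients are then inner products of $f$ with polynomials of degree at most $\tau$. They vanish, as does $\langle f,g\rangle$. ∎

**Lemma 4.** *Let $|E|\le q$ and $M_E=\mathbb G[\bigotimes_{c\in E}N_c]$. Both $K_E$ and $M_E$ are analytic on $|\kappa|\le1/\Theta$. On this disc, $|K_E|\le2$ pointwise and $|\langle f,M_Eg\rangle|\le2\|f\|\|g\|$.*

*Proof.* Put $j=|E|$. By (10) and Lemma 1(3),
$$\log K_E=-\tfrac12\kappa'(\|\Phi_E\|^2-nj)+O(nq^2/\Theta^2),$$
so $|K_E|\le e^{1/2+o(1)}$.

In this proof only, let $L_i=\sum_{c\in E}\partial_{c,i}$. Write $L^{\otimes r}f$ for the array $(L_{i_1}\cdots L_{i_r}f)$, and put $b=q\sqrt\tau$. By (7),
$$\|L^{\otimes r}f\|\le b^r\|f\|,\qquad\sum_iL_iL_i^*\preceq(b^2+nq)I.$$
Consequently $\|L\cdot L\|\le b\sqrt{b^2+nq}$. Define
$$(Uf)(x)=\sum_r\frac{\kappa'^r}{r!}\,\Phi_E(x)^{\otimes r}\cdot\big(L^{\otimes r}e^{-\kappa'L\cdot L/2}f\big)(x).$$
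Since $\|\Phi_E\|\le\sqrt{2nq}$ pointwise,
$$\|U\|\le\exp\Big\{|\kappa'|\,b\big(\sqrt{2nq}+\sqrt{b^2+nq}\big)\Big\}=\exp\{O(1/\log n)\}.$$

Apply (10) to $u(\theta)=(e^{-\theta\cdot L}f)(x)\,(e^{-\theta\cdot L}g)(x)$. The Laplacian acts as $L\cdot L$ on each factor, plus twice a cross term. Expanding the exponential of the cross term gives
$$\langle f,M_Eg\rangle=\sum_r\frac{(-\kappa')^r}{r!}\,\mathbb E_\mu\big[K_E\,(UL^{\otimes r}f)\cdot(UL^{\otimes r}g)\big].$$
All sums are finite, so this is analytic for $|\kappa|<1/q$. On our disc its modulus is at most $e^{1/2+o(1)}\|U\|^2e^{|\kappa'|b^2}\|f\|\|g\|\le2\|f\|\|g\|$. ∎

**Lemma 5.** *Uniformly over harmonic $h\in V_d$, we have $\Lambda(h^2)=\{1+o(1)\}\|h\|^2$.*

*Proof.* Since $e^{-\theta\cdot L}h=h$,
$$\mathbb E_\mu(h^2K_{[k]})=\Big\langle h,\mathbb G\Big[\bigotimes_cN_c\Big]h\Big\rangle .$$
The constant term is $\|h\|^2$. Substitute $N_c=(I-P_c)+P_cN_cP_c+W_c$ and expand:
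$$\bigotimes_cN_c=\sum_{B\subseteq[k]}\ \sum_{J\subseteq B^c}\Pi_{J,B}\Big(\bigotimes_{c\in J}N_c\otimes\bigotimes_{c\in B}W_c\Big)\Pi_{J,B},$$
where $\Pi_{J,B}=\prod_{c\in J}P_c\prod_{c\notin J\cup B}(I-P_c)$.

Fix $1\le t\le R$. By Lemma 3, only sets with $|B|\le4t/\tau$ contribute to the $\kappa^t$ coefficient. Since $h\in V_d$, we have $\Pi_{J,B}h=0$ unless $|J|\le2D$. Thus $|J\cup B|\le q$ in every contributing term.

Now expand each $W_c$ into its three defining terms. After applying $\mathbb G$, the operator in parentheses becomes a signed sum of $3^{|B|}$ operators, each an $M_E$ with $E\subseteq J\cup B$ compressed by an orthogonal projection. By Lemma 4 and (11), the pair $(J,B)$ contributes at most
$$2\cdot3^{|B|}n^{-\varepsilon t}\|\Pi_{J,B}h\|^2 .$$
For fixed $B$, the projections $\Pi_{J,B}$ are mutually orthogonal, so $\sum_J\|\Pi_{J,B}h\|^2\le\|h\|^2$. Also
$$\sum_{|B|\le4t/\tau}3^{|B|}\le(3k+1)^{4t/\tau}\le n^{\varepsilon t/2}.$$
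The total error is at most $2\sum_{t\ge1}n^{-\varepsilon t/2}\|h\|^2=o(\|h\|^2)$. ∎

**Lemma 6.** *For $g\in V_{2d-1}^n$, we have $|\Lambda(\Phi\cdot g)|\le n^{4d+1-8\tau d}\|g\|$.*

*Proof.* At the cost of a factor $n^{4d}$, we may assume that $g$ depends only on a set $J$ of at most $2d$ blocks. For $E\supseteq J$, put $\phi_E(\theta)=\mathbb E_\mu[g\,e^{\theta\cdot\Phi_E-|E|\|\theta\|^2/2}]$. By (9),
$$\mathbb E_\mu[K_E\,\Phi_E\cdot g]=\mathbb G\big[\operatorname{div}\phi_E+|E|\,\theta\cdot\phi_E\big]=(1-|E|\kappa)\,\mathbb G[\operatorname{div}\phi_E].\tag{12}$$
For $E=[k]$, the sum defining $\Lambda$ therefore telescopes:
$$\Lambda(\Phi\cdot g)=\big[\mathbb G[\operatorname{div}\phi_{[k]}]\big]_R .$$

Write $\phi_{[k]}=\sum_{B\subseteq J^c}\phi_J\prod_{c\in B}\psi_c$, where $\psi_c=\mathbb E_{\mu_c}e^{\theta\cdot x-\|\theta\|^2/2}-1$. By Lemma 1(1), $\psi_c$ has no terms of degree at most $2\tau$. Only terms of degree $2R+1$ matter, so only sets with $|B|\le R/\tau$ contribute.

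The term indexed by such a $B$ is a signed sum of $2^{|B|}$ functions $\phi_E$ with $|E|\le q$. By (12) and Lemma 4, $|\mathbb G[\operatorname{div}\phi_E]|\le n\|g\|$ on the disc. Hence (11) bounds the total by
$$(2k+1)^{R/\tau}n^{1-\varepsilon R}\|g\|\le n^{1-\varepsilon R/2}\|g\|\le n^{1-8\tau d}\|g\|.\qquad∎$$

## B Proof of Theorem 1

Lemma 5 gives $\Lambda(1)>0$. On $V_{2d}$ define
$$\tilde{\mathbb E}f=\Lambda(\pi f)/\Lambda(1).$$
By Lemma 2, $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}[\Phi_if]=0$ for all $f\in V_{2d-1}$.

For positivity, let $f\in V_d$ and write $f=h+\Phi\cdot g$ as in Lemma 2. Then $f^2-h^2=\Phi\cdot\{g(f+h)\}$, so $\tilde{\mathbb E}f^2=\tilde{\mathbb E}h^2$.

Next write $h^2=\pi(h^2)+\Phi\cdot g'$. Lemma 2 and (6) give $\|g'\|\le n^{4d+6\tau d}\|h\|^2$. By Lemmas 5 and 6,
$$\Lambda(\pi(h^2))\ge\big\{1-o(1)-n^{8d+1-2\tau d}\big\}\|h\|^2\ge0 .$$

Finally, identify $(x_1,\dots,x_k)$ with the indicator $z$ of the selected columns. A function of $z$ of order $j$ lies in $V_{\tau j}$, and $\Phi=\mathbf Gz-w'$. Thus $\tilde{\mathbb E}$ is the required pseudo-expectation. ∎

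## C Curvature of the Partial Likelihood

From here on, the notation of Appendices A and B is no longer in force.

Group the subjects with $Z_i\ge t_0$, in index order, into $N$ disjoint pairs. Let $y_1,\dots,y_N\in\mathbb R^p$ be the covariate differences within pairs, and let $n_0$ count the failures before $t_0$. Define
$$B(u)=\mathcal L(\hat\beta+u)-\mathcal L(\hat\beta)-\nabla\mathcal L(\hat\beta)^\top u,\qquad \chi(t)=\min(t^2,1),$$
$$\omega=\max_{i,j}|(X_i-X_j)^\top\hat\beta|,\qquad\nu=\frac{n_0Ne^{-\omega}}{24n^2}\le1 .$$

**Lemma 7.** *On any dataset, $B(u)\ge\nu N^{-1}\sum_l\chi(y_l^\top u)$. The same holds with any other center in place of $\hat\beta$.*

*Proof.* Let $v=\mathbf Xu$ and $\psi(t)=e^t-1-t\ge\chi(t)/3$. A failure $i$ contributes
$$\log\Big\{1+\sum_{j\in\mathcal R_i}\pi_j\psi(v_j-\bar v)\Big\}$$
to $nB(u)$. Here $\pi_j\ge e^{-\omega}/n$ are the fitted risk-set probabilities and $\bar v=\sum_j\pi_jv_j$.

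If $Z_i<t_0$, every pair is at risk, and one member of pair $l$ has $|v_j-\bar v|\ge|y_l^\top u|/2$. The inner sum is therefore at least $e^{-\omega}\sum_l\chi(y_l^\top u)/(12n)$. Now use $\log(1+t)\ge t/2$ on $[0,1]$. ∎

Let $\hat\Sigma=N^{-1}\sum_ly_ly_l^\top$, and let $\Sigma_0$ be block diagonal with blocks $\hat\Sigma_{SS}$ and $2I$. Put
$$g=\|\nabla\mathcal L(\hat\beta)\|_\infty,\qquad M=1\vee\max_l\|y_l\|_\infty,\qquad\zeta=\|\hat\Sigma-\Sigma_0\|_{\max},$$
$$\rho_0=1\wedge\lambda_{\min}(\Sigma_0),\qquad\hat\beta_{\min}=\min_{j\in S}|\hat\beta_j|.$$

**Lemma 8.** *Assume Condition 1 and $\log p=o(n)$. With high probability, $\hat\beta$ exists and is unique, the quantities $\nu,\rho_0,\hat\beta_{\min}$ are at least $c$, and*
$$\omega\le C,\qquad g+\zeta\le C\sqrt{\log p/n},\qquad M\le C\sqrt{\log p}.$$
*Moreover, for a constant $\rho_1\in(0,1]$ and $m_1=cn/\log p$,*
$$B(u)\ge\rho_1\min(\|u\|^2,\|u\|)\quad\text{whenever }\|u\|_1\le2\sqrt{m_1}\|u\|.\tag{13}$$

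*Proof.* With high probability $N$ and $n_0$ are of order $n$. Given the set $\{i:Z_i\ge t_0\}$, the $y_l$ are i.i.d., centered and uniformly sub-Gaussian, with covariance at least $cI$. Bernstein's inequality and Gaussian tails give the bounds on $\rho_0,\zeta,M$.

For (13) we use the small-ball argument (Mendelson, 2015). The Paley–Zygmund inequality gives $\mathbb E\chi(y_l^\top u)\ge c$ for unit vectors $u$. The function $\chi$ is bounded and Lipschitz. Symmetrization, contraction and bounded differences therefore bound the deviation of its empirical mean, over unit vectors in the cone, by $C\sqrt{m_1\log p/n}+o(1)$.

Choosing the constant in $m_1$ small, Lemma 7 gives (13) for $\|u\|=1$. It extends to $\|u\|<1$ because $\chi(tv)\ge t^2\chi(v)$ for $0\le t\le1$, and to $\|u\|>1$ by convexity.

This argument works at any center with bounded $\omega$, so apply it first at $\beta^*$. The score $n\nabla_S\mathcal L(\beta^*)$ is a sum of at most $n$ bounded martingale differences. Hence $\hat\beta$ exists and $\|\hat\beta-\beta^*\|=O_P(n^{-1/2})$. The bounds on $\omega,\nu,\hat\beta_{\min}$ follow, and then so do (13) and uniqueness.

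Finally, $\nabla_S\mathcal L(\hat\beta)=0$. For $j\notin S$, we have $\nabla_j\mathcal L(\hat\beta)=-n^{-1}\sum_iX_{ij}\hat r_i$, where the martingale residuals $\hat r_i$ are independent of the noise covariates. Distinct failures have distinct risk-set sizes. The subject with the $l$th largest $Z_i$ therefore has $|\hat r_i|\le e^\omega\{1+\log(n/l)\}$. Thus $\sum_i\hat r_i^2\le Cn$, and Gaussian tails bound $g$. ∎

Let $\tilde{\mathbb E}$ be an order-two pseudo-expectation satisfying $\mathbf X\beta=\eta$ and $\mathcal P\le b$. It is nonnegative on nonnegative functions of two coordinates, since these are squares. Put
$$m=s+2b/\lambda^2,\qquad u=\beta-\hat\beta,\qquad\bar u=\tilde{\mathbb E}u,\qquad\xi_j=1\{j\in S\text{ or }|\beta_j|>\lambda\},$$
$$e_2^2=\tilde{\mathbb E}\sum_j\xi_ju_j^2,\qquad e_1=\tilde{\mathbb E}\sum_j(1-\xi_j)|u_j| .$$
Condition 2 gives $\tilde{\mathbb E}\sum_j\xi_j\le m$. By Cauchy–Schwarz, $\|\bar u\|_1\le\sqrt m\,e_2+e_1$.

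**Lemma 9.** *Let $\rho,r\in(0,1]$ satisfy*
$$\hat\beta_{\min}\ge2a\lambda,\qquad g\le\frac{\lambda\sqrt\rho}8,\qquad g\sqrt m\le\frac{\rho r}4,\qquad a\lambda^2\Big(s+\frac4{\hat\beta_{\min}^2}\Big)\le\frac{\rho r}4 .\tag{14}$$
*Put $\Psi=\min(e_2^2,re_2)$, and suppose that*
$$B(\bar u)\ge\rho\Psi-\lambda e_1/4.\tag{15}$$
*Then $\ell(\eta)+\tilde{\mathbb E}\mathcal P-F(\hat\beta)\ge\rho\Psi/2+\lambda e_1/8$.*

*Proof.* We have $\ell(\eta)=\mathcal L(\hat\beta+\bar u)$. Let $\bar k=\tilde{\mathbb E}\sum_{j\notin S}\xi_j\le m$. The penalty outside $S$ contributes at least $\lambda^2\bar k/2+\lambda e_1/2$.

A coordinate in $S$ has penalty below $p_\infty$ only if $|u_j|\ge\hat\beta_{\min}/2$. The penalty on $S$ therefore falls by at most
$$p_\infty\min(s,4e_2^2/\hat\beta_{\min}^2)\le(\rho r/4)\min(1,e_2^2)\le\rho\Psi/4 .$$

The linear term is at most $ge_1+g\sqrt{\bar k}\,e_2$ in absolute value. Here $ge_1\le\lambda e_1/8$, and
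$$g\sqrt{\bar k}\,e_2\le\min\Big\{\frac{\lambda^2\bar k}2+\frac{g^2e_2^2}{2\lambda^2},\ \frac{\rho re_2}4\Big\}\le\frac{\lambda^2\bar k}2+\frac{\rho\Psi}4 .$$
Combining these bounds with (15) proves the claim. ∎

## D Proof of Theorem 2

**Large penalties.** Suppose that $\mathcal P(\beta)\le b$ for an integer $b\ge1$. Let $J=S\cup\{j:|\beta_j|>\lambda\}$, and let $\beta'$ be the part of $\beta$ outside $J$. Condition 2 gives
$$|J|\le s+2b/\lambda^2,\qquad\|\beta'\|_1\le2b/\lambda,\qquad\|\beta'\|\le2b .$$
For a standard Gaussian matrix $\mathbf G$ and vector $g_0$, Chevet's inequality states that
$$\mathbb E\sup_{v\in\mathcal V}\|\mathbf Gv\|\le\sqrt n\sup_{v\in\mathcal V}\|v\|+\mathbb E\sup_{v\in\mathcal V}g_0^\top v .$$
Apply it, with Gaussian concentration, to $\mathcal V=\{v:\|v\|_1\le2/\lambda,\ \|v\|\le2\}$. With high probability, $\|\mathbf X\beta'\|_1\le Cbn$ for all such $b$ and $\beta$. The integer vector $\lfloor\mathbf X\beta'\rfloor$ then takes at most $(Cb)^n$ values.

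Order the subjects by decreasing $\mathbf X_J\beta_J+\lfloor\mathbf X\beta'\rfloor$, breaking ties by index. An arrangement of $\binom n2$ hyperplanes in $\mathbb R^{|J|}$ has at most $n^{2|J|}$ faces. So this ordering lies in a family, determined by the covariates, of size at most
$$(Cb)^n(pn^3)^{s+2b/\lambda^2}.$$

Let $r_i$ be the rank of $i$ within $\mathcal R_i$. Rounding moves each predictor down by less than one, so
$$\mathcal L(\beta)\ge\ell(0)-1-\frac1n\sum_{i:\delta_i=1}\log(|\mathcal R_i|/r_i).$$
Condition on the covariates. Given the past and a failure at the current time, each subject in the risk set $\mathcal R$ is the one who fails with probability at most $C/|\mathcal R|$. Since $\sum_{r\le j}(j/r)^{1/2}\le2j$, successive conditioning gives, for a fixed ordering,
$$\mathbb E\prod_{i:\delta_i=1}(|\mathcal R_i|/r_i)^{1/2}\le(2C)^n .$$

Apply Markov's inequality and a union bound over the orderings and over $b\le\log n+2$. If $C_0^2\ge32$, then with high probability
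$$\mathcal L(\beta)\ge\ell(0)-C-2\log b-b/2\qquad\text{whenever }\mathcal P(\beta)\le b.$$
Take $b=\lceil\mathcal P(\beta)\rceil$. It follows that $F(\beta)\ge F(0)+1$ whenever $\mathcal P(\beta)>b_0$, for a constant $b_0$ that does not depend on $C_0$. The remaining case $\mathcal P(\beta)>\log n+1$ is immediate.

**Small penalties.** Apply Lemma 9 to the point mass at any $\beta$ with $\mathcal P(\beta)\le b_0$, taking $b=b_0$, $\rho=\rho_1$ and $r=1$. For large $C_0$, Lemma 8 gives (14), $m\le m_1$ and $\lambda\sqrt{m_1}\ge4$.

If $e_1\le\sqrt{m_1}e_2$, then $u$ lies in the cone of (13), and (15) follows. Otherwise $\rho\Psi\le e_2\le\lambda e_1/4$, and (15) follows from $B\ge0$. Hence $F(\beta)>F(\hat\beta)$ unless $\beta=\hat\beta$. This case includes $\beta=0$, so $\hat\beta$ is the unique global minimizer.

**The optimal value.** We have $|F(\hat\beta)-\ell(0)|\le\omega+sp_\infty$ and $\log(n_e!)\le n\ell(0)\le n_e\log n$. Stirling's bound gives the stated value.

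**The two convex programs.** Let $\hat\beta+u$ be a Lasso solution. Comparing it with $\hat\beta$ and using $g\le\lambda/2$ gives
$$B(u)+\lambda\|u_{S^c}\|_1/2\le\lambda\sqrt s\|u\|.$$
So $u$ lies in the cone of (13), and $\|u\|=O(\lambda)$. Thresholding at $\sqrt\lambda$ therefore returns $S$, and refitting returns $\hat\beta$. ∎

## E Proofs of Theorem 3 and Proposition 1

**Part (a).** Take $b=\log n$, $\rho=\nu\rho_0/2$ and $r=1/(2M\sqrt m)$. Given a candidate $\hat\beta$, the test lets $S$ be its support and tries each observed time as $t_0$. It accepts if, for some $t_0$, the inequalities (14) hold and
$$\nabla_S\mathcal L(\hat\beta)=0,\qquad\rho>0,\qquad\zeta m\le\rho_0/8,\qquad\lambda m\ge1 .$$
All these quantities are computed from the data.

On the event of Lemma 8, the constant $\rho$ is bounded below, and
$$\frac g\lambda+\frac{g\sqrt m}r+\zeta m\le\frac{C\log n\log p}{\lambda^2\sqrt n},\qquad\frac{\lambda^2}r\le C\lambda\sqrt{\log n\log p}.$$
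The oracle estimator is thus accepted when $C_1$ is large.

It remains to show that acceptance implies (15) for every feasible order-two pseudo-expectation. Lemma 9 then gives $v_2\ge F(\hat\beta)$, which proves both exactness and soundness of the test.

By Condition 2, the function
$$m-\sum_j\xi_j-\lambda^{-1}\sum_j(1-\xi_j)|u_j|$$
equals $2(b-\mathcal P)/\lambda^2$ plus nonnegative functions of single coordinates. Its product with any sum of nonnegative one-coordinate functions therefore has nonnegative pseudo-expectation. Combining this with Lagrange's identity gives
$$\tilde{\mathbb E}\Big(\sum_j\xi_j|u_j|\Big)^2\le\tilde{\mathbb E}\Big[\sum_j\xi_j\sum_j\xi_ju_j^2\Big]\le me_2^2,\qquad\tilde{\mathbb E}\Big(\sum_j(1-\xi_j)|u_j|\Big)^2\le\lambda me_1 .$$
The constraint $\mathbf X\beta=\eta$ fixes each $y_l^\top u$. Hence
$$\bar u^\top\hat\Sigma\bar u=\tilde{\mathbb E}[u^\top\hat\Sigma u]\ge\rho_0e_2^2-\zeta\,\tilde{\mathbb E}\|u\|_1^2\ge\rho_0e_2^2/2-\lambda e_1/4 .$$

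If $e_2=0$, then (15) is trivial. If $e_1>\sqrt m\,e_2$, then $\rho\Psi\le e_1/(4m)\le\lambda e_1/4$, and (15) again follows from $B\ge0$.

Otherwise $|y_l^\top\bar u|\le2M\sqrt m\,e_2=e_2/r$ for every $l$. Put $t=\min(1,r/e_2)$. Convexity and Lemma 7 give
$$B(\bar u)\ge B(t\bar u)/t\ge\nu t\,\bar u^\top\hat\Sigma\bar u\ge\rho\Psi-\lambda e_1/4 .$$

**Part (b).** Let $k=\lfloor n^{-\varepsilon}/\lambda^2\rfloor\le n$. By (4),
$$k\ge\tfrac12n^{1/2+\varepsilon/2},\qquad D\le n^{-\varepsilon/4}(k^2/n)^{1/3}.$$
Apply Theorem 1 to the noise columns $\mathbf G$, with $\varepsilon/4$ in place of $\varepsilon$ and with $w=0$.

Given any $\eta$, choose $b>0$ so large that $w'=\eta/b$ lies in the neighborhood supplied by that theorem. Set $\beta=bz$ on the noise coordinates and $\beta=0$ on $S$. The resulting pseudo-expectation satisfies $\mathbf X\beta=\eta$. On its domain, $\mathcal P$ is the constant $kp_\lambda(b)\le an^{-\varepsilon}$.

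Since $\inf\ell=0$, we obtain $v_D\le an^{-\varepsilon}$. If $v>an^{-\varepsilon}$, choose $\eta$ with $\ell(\eta)<v-an^{-\varepsilon}$. Applying $\tilde{\mathbb E}$ to (3) would then give $-1\ge0$. ∎

**Proposition 1.** Keep the same $k$, and set $w_i=-kn^{-3/2}\operatorname{rank}(Z_i)$. Then $\|w\|\le k$, and $w$ is independent of the noise columns. Apply Theorem 1 conditionally on $w$, and take $\beta=z$. By (2),
$$v_D([-1,1]^p)\le(n_e/n)\log(1+2n^{1-\varepsilon/2})+an^{-\varepsilon}.$$
Comparing this with the optimal value in Theorem 2 proves the claim. ∎

## F Proof of Theorem 4

Let $k$ be as above, and let $A_0$ be the exponent in Theorem 1 for $\varepsilon/4$. Assume $p\ge n^{2A_0+3}$. Split the noise columns into disjoint groups of size $n^{A_0}$. Call a group *good* if it satisfies the conclusion of Theorem 1 with $w=0$. By Markov's inequality, with high probability the number $N$ of good groups is at least $p/(4n^{A_0})$.

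Put $K=\lfloor(\min F-2)/p_\infty\rfloor$. Theorem 2 gives $c\log n/\lambda^2\le K\le n$.

Every node is a product set. Call a coordinate *forced* if its range at the node excludes zero. Consider a node $\mathcal B$ of depth less than $N$ with at most $K$ forced coordinates. Some good group has not been branched on along the path to this node.

Give the forced coordinates any admissible values, put $\beta=bz$ on that group, and set all other coordinates to zero. For large $b$, Theorem 1 lets us satisfy $\mathbf X\beta=\eta$ for any prescribed $\eta$. The penalty is a constant, at most $(K+k)p_\infty\le\log n$. Therefore
$$v_D(\mathcal B)\le(K+k)p_\infty<\min F-1,$$
and the node is not a leaf.

At each split, one child has no new forced coordinate and the other has at most one. Label these children $0$ and $1$. Every binary string of length $N-1$ with $K$ ones then describes a path in the tree. The number of leaves is at least
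$$\binom{N-1}{K}\ge\Big(\frac{N-1}n\Big)^K\ge p^{K/2}.\qquad∎$$
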